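\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\wt}{\operatorname{wt}}

\title{List recovery of an $s$-sparse vector from $(1+\eps)s$ exact moments at the nodes $1,\dots,d$ in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prony's method recovers an $s$-sparse vector $x$ from $m\ge 2s$ moments $\sum_j x_ja_j^l$. For the nodes $a_j=1,\dots,d$, any $m\le d$ and any fixed $\eps\in(0,1/2]$, we list all vectors with given rational moments and at most $(1-\eps)m$ non-zero coordinates. The algorithm is deterministic, and its running time is $\exp((\log d)^{O(1/\eps)})$ times a polynomial in the length of the input. The same holds for distinct rational nodes that have height $d^{O(1)}$ or form a geometric progression. As a consequence, the Reed--Solomon code with evaluation points $1,\dots,d$ and any redundancy $m$, over a prime field with at least $(2d)^{m^2}$ elements, can be list decoded from $(1-\eps)m$ errors in quasi-polynomial time.
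\end{abstract}

We study the recovery of a sparse vector from fewer exact linear measurements than uniqueness requires. Integer measurement matrices were investigated in \cite{FNS} and \cite{KS}. The matrix of \cite{KS} is a Vandermonde matrix with rescaled columns, reduced modulo a prime $p$. Ryutin \cite{R} gave a recovery algorithm for it, which decodes in $\F_p$ and lifts the answer $p$-adically. Like Prony's method, it needs $2s$ measurements for a vector with $s$ non-zero coordinates. Here we leave the Vandermonde matrix unreduced. Its entries are then large, but it can be examined modulo many primes, and this lets us go down to $(1+\eps)s$ measurements.

Let $a_1,\dots,a_d$ be distinct numbers (the nodes) and let $m\le d$. Given $y=(y_0,\dots,y_{m-1})$, we look for the solutions of
\begin{equation}
\label{sys}
\sum_{j=1}^d x_ja_j^{\,l}=y_l,\qquad 0\le l\le m-1,
\end{equation}
for which the number $\|x\|_0$ of non-zero coordinates is at most $s$. Any $m$ columns of the system are independent, so for $s\le m$ it is enough to find the supports. For $s>m/2$ there may be several solutions, and we want all of them. This is list decoding of a Reed--Solomon code of length $d$ and distance $m+1$. For $a_j=q^{j-1}$ it is also the interpolation of a sparse polynomial from its values at $1,q,\dots,q^{m-1}$, solved for $s\le m/2$ in \cite{BT}.

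The algorithms of Guruswami--Sudan \cite{GS} and Wu \cite{W} reach the Johnson radius, which is $m/2+O(1+m^2/d)$. Recently Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ} (see also Jeronimo \cite{J}) reached $s=m-\gamma d$ over prime fields, for every fixed $\gamma>0$ and in time polynomial in the size of the field. Both radii improve the factor $1/2$ only when $m$ is comparable to $d$. There is a reason for this: over the field with $d$ elements and for $m$ about $\sqrt d$, the number of solutions with $\|x\|_0\le 3m/4$ can be exponential in $m$ (Remark 1). For algebraically independent nodes the number of solutions with $\|x\|_0\le(1-\eps)m$ is small \cite{BGM}, but this gives no algorithm and says nothing about the nodes $1,\dots,d$. For these nodes, with $m$ about $\sqrt d$ and $s=0.51m$, we know of no earlier bound subexponential in $m$, either for the running time or for the number of solutions.

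We use the following standard algorithms, all of polynomial complexity.
\begin{itemize}
\item Prony's method, that is, finding the minimal polynomial of a linear recurrent sequence. It solves \eqref{sys} when $\|x\|_0\le m/2$.
\item Reduction of an integer matrix to Smith normal form, together with the unimodular transformations \cite{KB}.
\item The Euclidean algorithm over a field $F$. In a rank two submodule of $F[z]^2$ it finds a \emph{reduced basis} $\mathbf b_1,\mathbf b_2$. This means that $\deg \mathbf b_1+\deg \mathbf b_2$ is the degree of the determinant and $\deg(u\mathbf b_1+w\mathbf b_2)=\max(\deg u\mathbf b_1,\deg w\mathbf b_2)$ for all $u,w\in F[z]$. The degree of a vector is the larger degree of its coordinates.
\item The LLL algorithm \cite{LLL}. In a full rank lattice $\Lambda\subseteq\Z^m$ it finds a non-zero vector of length at most $2^{m/4}(\det\Lambda)^{1/m}$.
\end{itemize}

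For $0<\eps\le 1/2$ and $H\ge 3$ put
$$
\mathcal T(\eps,H)=\exp\big((\eps^{-1}\ln H)^{K/\eps}\big),
$$
where $K$ is a sufficiently large absolute constant.

\begin{theorem}
\label{main}
Let $0<\eps\le1/2$, $H\ge3$, $m\le d$, and suppose that either

{\rm (i)} the nodes are distinct rational numbers whose numerators and denominators do not exceed $H$ in absolute value, or

{\rm (ii)} $a_j=q^{j-1}$, where $q\in\Q\setminus\{0,\pm1\}$, and $d\le H$.

\noindent
There is a deterministic algorithm which, for every $y\in\Q^m$, lists all solutions of \eqref{sys} with $\|x\|_0\le(1-\eps)m$ in $\mathcal T(\eps,H)L^{O(1)}$ bit operations, where $L$ is the length of the input. For every $y\in\mathbb C^m$ there are at most $\mathcal T(\eps,H)$ such solutions in $\mathbb C^d$.
\end{theorem}

The system always has a solution with $\|x\|_0\le m$. Hence, under the assumptions of Theorem \ref{main}, we can find in the same time a solution whose support is within the factor $1/(1-\eps)$ of the smallest possible.

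\begin{theorem}
\label{code}
Let $0<\eps\le1/2$, $d\ge3$, $1\le m<d$, and let $p\ge(2d)^{m^2}$ be a prime. There is a deterministic algorithm which, for every word in $\F_p^d$, lists all $f\in\F_p[z]$ of degree less than $d-m$ such that $(f(1),\dots,f(d))$ differs from the word in at most $(1-\eps)m$ places. It takes $\mathcal T(\eps,d)(\log p)^{O(1)}$ bit operations.
\end{theorem}

The plan is as follows. We take a prime modulo which the $d$ nodes fall into only about $\eps^{-1}m\ln H$ classes. The reduced problem is then short enough for list decoding. The reduction may lose most of the support, because the valuations of the $x_j$ are arbitrary. We overcome this by an extremal problem for $p$-adic polynomials, which always yields the classes of a fixed proportion of the support. A vote among logarithmically many primes turns classes into nodes. We remove these nodes and repeat.

In the residue field we need the following version of the theorem of \cite{BCPZZ}. It concerns rational functions, and the parameter $C$ is allowed to grow. We prove it in step 5.

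\begin{lemma}
Let $0<\theta\le1/8$, $C\ge2$ and $D=\lceil(7C/\theta)^{1/\theta}\rceil$. Let $c_1,\dots,c_n$ be distinct elements of a prime finite field $F$, and let $(\alpha_i,\beta_i)\in F^2\setminus\{0\}$ for $1\le i\le n$. Let $k_1,k_2\ge0$ and $t$ be integers with
$$
n/C\le t\le n,\qquad k_1+k_2\le(1-4\theta)t .
$$
For $u,w\in F[z]$ put $Z(u,w)=\{i:\alpha_iu(c_i)+\beta_iw(c_i)=0\}$. With $(2n)^{O(D^3)}$ field operations, zero tests and bit operations one can write down a list of sets that contains $Z(u,w)$ whenever $u,w$ are coprime, $\deg u=k_1$, $\deg w=k_2$ and $|Z(u,w)|\ge t$.
\end{lemma}

\medskip
1. {\bf Preparation.} Let $s=\lfloor(1-\eps)m\rfloor$ and $g=m-s\ge\eps m$. For a set $J$ of indices write $\Pi_J(z)=\prod_{j\in J}(z-a_j)$.

The algorithm is a search over sets $J$, starting from $J=\emptyset$. We fix a solution $x$ with support $I$, $|I|\le s$, and follow a branch that leads to it. Suppose that $J\subseteq I$ has been found. Put $U=I\setminus J$, $m'=m-|J|$ and
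$$
\mu(f)=\sum_{j\in U}x_j\Pi_J(a_j)f(a_j),\qquad f\in\Q[z].
$$
The weights $x_j\Pi_J(a_j)$ are non-zero. The moments $\mu(z^l)$, $l<m'$, are known linear combinations of $y_0,\dots,y_{m-1}$. Also $|U|\le m'-g$. If $|U|\le g$, then $2|U|\le m'$, and Prony's method finds $U$. So in steps 1--3 we assume that
\begin{equation}
\label{size}
g<|U|\le m'-g .
\end{equation}

Let $P=\lceil600\,\eps^{-1}m\ln(2H^2)\rceil$ and let $\mathcal P$ be the set of primes in $(P,2P]$. To each $p\in\mathcal P$ we attach a prime $\ell$. In case (i) we take $\ell=p$. In case (ii) write $q=a/b$ in lowest terms and put
$$
N_p=\frac{|\Phi|}{\gcd(\Phi,p)},\qquad \Phi=\frac{a^p-b^p}{a-b}.
$$
We have $|\Phi|\ge2^{p-2}>p$. If $p\mid\Phi$, then $a\equiv b\pmod p$, and the binomial formula gives $p^2\nmid\Phi$. Thus $N_p>1$ and $p\nmid N_p$. Let $\ell$ be any prime divisor of $N_p$. It does not divide $ab$. Nor does it divide $a-b$, since otherwise $\Phi\equiv pa^{p-1}\not\equiv0\pmod\ell$. Hence $q$ has order $p$ modulo $\ell$, and $a_i\equiv a_j\pmod\ell$ if and only if $p\mid i-j$. In step 4 we show that $N_p$ need not be factored.

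We write $v$ for the $\ell$-adic valuation, $\Z_{(\ell)}$ for the ring of $\ell$-integral rationals, and a bar for reduction modulo $\ell$. Two nodes are \emph{congruent} if they are $\ell$-integral and have the same residue. In both cases the $\ell$-integral nodes have at most $2P$ different residues.

Choose $p\in\mathcal P$ uniformly at random. Each of the events ``$a_i$ is not $\ell$-integral'' and ``$a_i,a_j$ are congruent'' ($i\ne j$) implies that $p$ divides a fixed non-zero integer of absolute value at most $2H^2$. Such an integer has at most $\ln(2H^2)/\ln P$ divisors in $\mathcal P$. By the classical Chebyshev-type estimate, $|\mathcal P|\ge P/(3\ln 2P)\ge P/(6\ln P)$. So each of these events has probability at most
$$
\rho=\frac{\eps}{100m}.
$$
Call $p$ \emph{good} if all $a_j$, $j\in U$, are $\ell$-integral and at most $g/4$ pairs of them are congruent. By Markov's inequality, $p$ fails to be good with probability at most $m\rho+2m^2\rho/g<1/2$.

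\medskip
2. {\bf Procedure for one prime.} From the known moments we construct a list of subsets of $\{1,\dots,d\}$. If $p$ is good, one of these sets $S$ will have the property
\begin{equation}
\label{prop}
\begin{gathered}
|S\cap U|>g/4,\\
\text{and every $a_j$, $j\in S$, is congruent to some $a_i$, $i\in U$.}
\end{gathered}
\end{equation}
Let $p$ be good. For $G\in\F_\ell[z]$ let $S(G)$ be the set of $j$ such that $a_j$ is $\ell$-integral and $G(\bar a_j)=0$. If $G$ divides $\bar\Pi_U$ and $\deg G>g/4$, then $S(G)$ satisfies \eqref{prop}. We shall exhibit two divisors of $\bar\Pi_U$ whose degrees add up to more than $g/2$.

{\it The first divisor.} For $f\in\Z_{(\ell)}[z]$ put
$$
\omega(f)=\min_{l\ge0}v\big(\mu(fz^l)\big).
$$
The sequence $\mu(fz^l)$ satisfies the recursion with monic characteristic polynomial $\Pi_U\in\Z_{(\ell)}[z]$. Hence the minimum is attained for some $l<m'-g$, and $\omega(f)$ is determined by the known moments when $\deg f\le g/2$. It is finite for such $f\ne0$, because by \eqref{size} $f$ cannot vanish at all $a_j$, $j\in U$.

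Among the monic polynomials in $\Z_{(\ell)}[z]$ of degree at most $g/2$ we take those with the largest $\omega$, and among them a polynomial $Q$ of the least degree.

Let us check that $Q$ exists and can be computed. For a fixed degree, the vector $(\mu(Qz^l))_{l<m'-g}$ is an affine function of the lower coefficients of $Q$. Clear denominators and bring its linear part to Smith normal form. Unimodular transformations preserve $\ell$-integrality and the least valuation of the coordinates. The coordinates now have the form $\sigma_i\xi_i+h_i$ with independent unknowns $\xi_i\in\Z_{(\ell)}$. If $\sigma_i\ne0$ and $-h_i/\sigma_i\in\Z_{(\ell)}$, we take this value for $\xi_i$. Otherwise the valuation of the coordinate does not depend on $\xi_i$, and we take $\xi_i=0$. Then we compare the results for all degrees.

We claim that $\bar Q$ divides $\bar\Pi_U$. The set
$$
\mathfrak a=\{f\in\Z_{(\ell)}[z]:\omega(f)\ge\omega(Q)\}
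$$
is an ideal containing $Q$ and $\Pi_U$. Its image in $\F_\ell[z]$ is generated by a monic common divisor $G$ of $\bar Q$ and $\bar\Pi_U$. The $\Z_{(\ell)}$-module $\Z_{(\ell)}[z]/\mathfrak a$ is finitely generated, and its reduction modulo $\ell$ is $\F_\ell[z]/(G)$. By Nakayama's lemma it is generated by the powers $z^i$, $i<\deg G$. So $\mathfrak a$ contains a monic polynomial of degree $\deg G$. The choice of $Q$ forces $\deg Q=\deg G$, that is, $\bar Q=G$. This proves the claim. We put $S(\bar Q)$ on the list.

{\it The second divisor.} Divide the sequence $\mu(Qz^l)$ by one of its terms of valuation $\omega(Q)$ and reduce it modulo $\ell$. We obtain a non-zero linear recurrent sequence $\eta_0,\eta_1,\dots$ in $\F_\ell$. Its minimal polynomial $E$ divides $\bar\Pi_U$. If $\tilde E$ is a monic lift of $E$, then $\omega(\tilde EQ)>\omega(Q)$. By the choice of $Q$,
$$
\deg E+\deg Q>g/2 .
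$$
Therefore $S(\bar Q)$ or $S(E)$ satisfies \eqref{prop}, and it remains to get $S(E)$ on the list.

{\it Finding $S(E)$.} Let $e=\deg E$. We know the first $m''=m'-\deg Q$ terms $\eta_l$, and by \eqref{size}
$$
e\le|U|\le m''-g/2 .
$$
Since $p$ is good, $E$ has at least $e-g/4$ distinct roots, and all of them are residues of nodes. Following Wu \cite{W}, we turn this into a problem of rational interpolation.

Write $\sum_{l\ge0}\eta_lz^{-l-1}=E_1/E$. The polynomials $E_1$ and $E$ are coprime because $E$ is minimal. For the known polynomial $\eta(z)=\sum_{l<m''}\eta_lz^{m''-l}$ we have
$$
\frac{\eta(z)}{z^{m''+1}}-\frac{E_1}{E}=O(z^{-m''-1}),\qquad\text{so}\qquad \deg\big(E\eta-E_1z^{m''+1}\big)\le e .
$$
Compute a reduced basis $\mathbf b_1,\mathbf b_2$ of the module generated by $(1,\eta)$ and $(0,z^{m''+1})$. The first coordinates $A_1,A_2$ of $\mathbf b_1,\mathbf b_2$ are coprime, since they generate $1$. The vector $E\cdot(1,\eta)-E_1\cdot(0,z^{m''+1})$ has degree $e$. It equals $u\mathbf b_1+w\mathbf b_2$, where $u,w$ are coprime because $E,E_1$ are. In particular,
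$$
E=uA_1+wA_2 .
$$
If $u=0$ or $w=0$, then $E$ is a constant multiple of $A_2$ or $A_1$. We put $S(A_1)$ and $S(A_2)$ on the list. Otherwise
$$
\deg u+\deg w\le 2e-(m''+1)\le e-g/2-1,
$$
so $E$ has at least $\deg u+\deg w+\lceil g/4\rceil$ distinct roots.

We apply the Lemma to the distinct residues $c_1,\dots,c_n$ of the nodes, with
$$
(\alpha_i,\beta_i)=(A_1(c_i),A_2(c_i)),\quad\theta=\frac{\eps}{16},\quad C=\frac{8P}{g},\quad t=k_1+k_2+\lceil g/4\rceil,
$$
for all $k_1,k_2\ge0$ such that $t\le\min(m,n)$. Its hypotheses hold, since $n/C\le g/4\le t$ and $t-k_1-k_2\ge\eps m/4\ge4\theta t$. For each set of residues obtained, we put on the list the set of indices of the nodes with these residues. One of the sets on the list is now $S(E)$.

The Procedure uses only the known moments, so we can also run it when $p$ is not good or $J$ is wrong. If it meets an infinite value of $\omega(Q)$, or has to reduce a term that is not $\ell$-integral, it returns the empty list.

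\medskip
3. {\bf The main step.} We run the Procedure for every $p\in\mathcal P$ and pool the lists. Let $\kappa=\lceil8\eps^{-1}\log_2(2d)\rceil$. For every sequence $S_1,\dots,S_\kappa$ of sets from the pool we form
$$
J'=\{j:\ j\in S_\nu\text{ for at least $\eps\kappa/8$ values of }\nu\}.
$$
If $J'\cap J=\emptyset$, $|J'|>g/8$ and $|J\cup J'|\le s$, the search continues from $J\cup J'$. We show that some sequence gives $J'\subseteq U$ and $|J'|>g/8$.

Choose $p_1,\dots,p_\kappa$ independently and uniformly among the good primes, and fix $j\notin U$. For each $\nu$, the probability that $a_j$ is congruent to some $a_i$, $i\in U$, is at most $2m\rho=\eps/50$. By the Chernoff bound, this happens for at least $\eps\kappa/8$ values of $\nu$ with probability at most
$$
(8\mathrm e/50)^{\eps\kappa/8}\le2^{-\eps\kappa/8}\le\frac1{2d}.
$$
So we can fix good primes $p_1,\dots,p_\kappa$ for which it happens for no $j\notin U$. For each $p_\nu$ take a set $S_\nu$ with property \eqref{prop}. Then $J'\subseteq U$, and
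$$
\frac{\kappa g}4<\sum_{\nu}|S_\nu\cap U|\le\kappa|J'|+\frac{\eps\kappa}8|U|\le\kappa|J'|+\frac{\kappa g}8 .
$$
Hence $|J'|>g/8$.

\medskip
4. {\bf The number of operations.} At every set $J$ reached by the search we try to complete the support by Prony's method, solve the linear system, and keep the result if it is a solution of \eqref{sys} with $\|x\|_0\le s$. If $s-|J|>g$, we also perform the main step. By steps 1--3 every solution is found on some branch.

Each main step adds more than $\eps m/8$ indices, so the depth of the search is at most $8/\eps$. In both cases $d\le3H^2$, and therefore $\kappa=O(\eps^{-1}\ln H)$ and $\ln P=O(\ln(H/\eps))$. In the Lemma $C=O(\eps^{-2}\ln H)$ and $D=(\eps^{-1}\ln H)^{O(1/\eps)}$. The pool has $P^{O(D^3)}$ sets. Thus the number of sets $J$ visited is at most
$$
P^{O(D^3\kappa/\eps)}=\exp\big((\eps^{-1}\ln H)^{O(1/\eps)}\big).
$$
The operations in the residue fields are bounded by a quantity of the same form. All rational numbers that occur have length polynomial in $L$ and $d$.

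In case (ii) we avoid factoring $N_p$ by a standard device. The Procedure uses $\ell$ only for arithmetic modulo $\ell$ and for testing whether an integer is divisible by $\ell$. Indeed, comparing two valuations amounts to such a test for the denominator of a quotient. We compute modulo $N=N_p$ instead. At each test, and before each inversion, we take the greatest common divisor of the integer and $N$. If it is neither $1$ nor $N$, we replace $N$ by it and start again. There are at most $\log_2N_p$ restarts, a number polynomial in $P$ and $L$. A run with no restart is a correct run for every prime $\ell\mid N$.

This proves the bound on the running time. Each $J$ gives at most one solution, so for rational $y$ there are at most $\mathcal T(\eps,H)$ solutions.

Now let $y\in\mathbb C^m$. For the support $I$ of each solution, consider the span of the columns indexed by $I$. The intersection of these spans is defined over $\Q$ and contains $y$. On it, the coefficients with respect to each $I$ are linear forms that do not vanish at $y$. We choose a rational point of the intersection at which none of these finitely many forms vanishes. It has solutions with all the same supports, so the bound holds for $y$. Theorem \ref{main} is thus reduced to the Lemma.

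\medskip
5. {\bf Proof of the Lemma.} Interpolation with unknown derivatives is the idea of \cite{BCPZZ}. We treat the resulting differential equation as in \cite{Ko}, and we enumerate zero patterns by the argument of \cite{RBG}.

If $n\le D^3$, we list all subsets. Let $n>D^3$ and put
$$
k=k_1+k_2,\quad b_0=\lceil D\ln2D\rceil,\quad B=2b_0+D,\quad M=\lfloor(1-\theta)D\ln D\rfloor .
$$
Then $M\le B<n$ and $k<n$. In particular $B$ and $k$ are smaller than the characteristic. We have $t>D^3/C\ge2D/\theta$, $\theta\ln D>4$ and $b_0+D\le D\ln D+2D$. Consequently
\begin{equation}
\label{par}
k+2D\le(1-3\theta)t,\qquad(1-2\theta)(b_0+D)\le M .
\end{equation}

{\it Counting monomials.} Consider the monomials of degree $B$ in the variables $X_0,\dots,X_D,W_0,\dots,W_D$. Give $X_r$ and $W_r$ weight $r$. Denote by $\wt$ the weight of a monomial and by $b$ its degree in the variables $X_r$. For an integer $h\ge0$ define two sets of monomials:
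$$
\mathcal A_h=\{b_0\le b\le b_0+D,\ \wt\le h\},\qquad\mathcal B_h=\{\wt+b\le h+M\}.
$$
We claim that for some $h$
\begin{equation}
\label{count}
|\mathcal B_h|\le7D^{-\theta}|\mathcal A_h| .
\end{equation}

Let $\tau=\exp(-1/D)$. The sum of $\tau^{\wt}$ over the monomials of degree $b$ in $X_0,\dots,X_D$ is the Gaussian binomial coefficient
$$
\Gamma_b=\Gamma\prod_{r=1}^D(1-\tau^{b+r}),\qquad\text{where}\quad\Gamma=\prod_{r=1}^D(1-\tau^r)^{-1}.
$$
Clearly $\Gamma_b\le\Gamma$. For $b\ge b_0$ we have $\Gamma_b\ge\Gamma(1-D\tau^b)\ge\Gamma/2$. With $\Gamma_{-1}=0$,
$$
\Gamma_b-\Gamma_{b-1}=\Gamma_b\,\frac{\tau^b(1-\tau^D)}{1-\tau^{b+D}}\ge(1-1/\mathrm e)\,\tau^b\Gamma_b ,
$$
and so $\sum_{b\ge0}\tau^b\Gamma_b\le1.6\,\Gamma$. Therefore
\begin{align*}
(1-\tau)\sum_{h\ge0}|\mathcal A_h|\tau^h&=\sum_{b=b_0}^{b_0+D}\Gamma_b\Gamma_{B-b}\ge D\Gamma^2/4,\\
(1-\tau)\sum_{h\ge0}|\mathcal B_h|\tau^h&\le\tau^{-M}\sum_{b=0}^B\tau^b\Gamma_b\Gamma_{B-b}\le1.6\,D^{1-\theta}\Gamma^2 .
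\end{align*}
This gives \eqref{count}. Both sets are constant for $h\ge B(D+1)$, so we find $h$ by direct search.

{\it Interpolation.} We look for a non-zero polynomial $\Omega(z,X,W)$ that is a combination of the monomials of $\mathcal A_h$ with coefficients in $F[z]$ of degree at most $\theta Mt$. There are more than $\theta Mt|\mathcal A_h|$ unknowns.

Fix $i$. Complete the linear form $f=\alpha_iu+\beta_iw$ to a basis $f,f^*$ of the linear forms in $u,w$, and write $u=\lambda_1f+\lambda_2f^*$, $w=\lambda_3f+\lambda_4f^*$. Substitute in $\Omega$
\begin{gather*}
z=c_i+T,\qquad X_r=\lambda_1(TX'_r+X'_{r-1})+\lambda_2W'_r,\\
W_r=\lambda_3(TX'_r+X'_{r-1})+\lambda_4W'_r,
\end{gather*}
where $X'_{-1}=0$. We require the result to be divisible by $T^M$.

Give $T,X'_r,W'_r$ the weights $-1,r+1,r$. The expressions for $X_r$ and $W_r$ are then homogeneous of weight $r$. Hence the coefficient of $T^\nu$, $\nu<M$, contains only monomials of $\mathcal B_h$, written in the primed variables. By \eqref{count}, the number of homogeneous linear conditions for all $i$ together is at most
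$$
nM|\mathcal B_h|\le7CD^{-\theta}Mt|\mathcal A_h|\le\theta Mt|\mathcal A_h| .
$$
So $\Omega$ exists, and it is found in $n^{O(D)}$ operations.

{\it The differential equation.} Let $f^{[r]}$ be the $r$-th Hasse derivative of $f$, that is, the coefficient of $T^r$ in $f(z+T)$. Let $u,w$ be as in the Lemma. Take any polynomial $\chi$ of degree at most $D$ over the algebraic closure $\overline F$, and substitute in $\Omega$
$$
X_r=(\chi u)^{[r]},\qquad W_r=(\chi w)^{[r]} .
$$
If $i\in Z(u,w)$, then $\chi\cdot(\alpha_iu+\beta_iw)=(z-c_i)f_1$ for a polynomial $f_1$. The $r$-th Hasse derivative of this product is $(z-c_i)f_1^{[r]}+f_1^{[r-1]}$. So by our conditions the result of the substitution is divisible by $(z-c_i)^M$. By \eqref{par} its degree is at most
$$
\theta Mt+(b_0+D)(k+2D)\le\Big(\theta+\frac{1-3\theta}{1-2\theta}\Big)Mt<Mt .
$$
Hence it is zero.

Put $\psi=u/w$. For an expression $R$ in $z,Y_0,\dots,Y_D$, let $R[\psi]$ be its value at $Y_r=\psi^{[r]}$. Substitute $X_r=\sum_{\nu\le r}Y_\nu W_{r-\nu}$ in $\Omega$. The resulting polynomial $\Omega^*(z,Y,W)$ is non-zero, because the substitution becomes invertible once $W_0$ is inverted. By the Leibniz rule, $\Omega^*$ vanishes for $Y_r=\psi^{[r]}$, $W_r=(\chi w)^{[r]}$. At a point $c\in\overline F$ with $w(c)\ne0$, the values $(\chi w)^{[r]}(c)$, $0\le r\le D$, can be prescribed arbitrarily by the choice of $\chi$. Therefore every coefficient $R_0(z,Y)$ of $\Omega^*$, regarded as a polynomial in $W$, satisfies $R_0[\psi]=0$. We fix a non-zero coefficient $R_0$. It does not depend on $u,w$.

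As long as $R_\nu$ contains some variable $Y_r$, let $R_{\nu+1}$ be its partial derivative with respect to the last such variable. It is non-zero, because $B$ is smaller than the characteristic. After at most $B$ steps we reach a non-zero polynomial in $z$ alone. Hence $R_\nu[\psi]=0$ and $R_{\nu+1}[\psi]\ne0$ for some $\nu$. We try all $\nu$. Write $R=R_\nu$, let $Y_r$ be its last variable, and let $\Sigma=\partial R/\partial Y_r$.

{\it Parametrizing the solutions.} Define a derivation $\delta$ of the ring $F[z,Y_0,\dots,Y_r][1/\Sigma]$ by
\begin{gather*}
\delta z=1,\qquad\delta Y_i=(i+1)Y_{i+1}\quad(i<r),\\
\delta Y_r=-\frac1\Sigma\Big(\frac{\partial R}{\partial z}+\sum_{i<r}(i+1)Y_{i+1}\frac{\partial R}{\partial Y_i}\Big).
\end{gather*}
Differentiating $R[\psi]=0$, we see that evaluation at $\psi$ turns $\delta$ into $d/dz$. The expressions
$$
\Psi_i=\Sigma^{2k}\,\delta^iY_0/i!,\qquad0\le i\le k,
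$$
are polynomials of degree $n^{O(1)}$, since each application of $\delta$ raises the power of $\Sigma$ in the denominator by at most two. They satisfy $\Psi_i[\psi]=\Sigma[\psi]^{2k}\psi^{[i]}$.

Consider the congruence
$$
\Sigma^{2k}\,\tilde u(T)\equiv\tilde w(T)\sum_{i=0}^k\Psi_iT^i\pmod{T^{k+1}},\qquad\deg\tilde u\le k_1,\quad\deg\tilde w\le k_2 .
$$
It is a system of $k+1$ linear equations for the $k+2$ coefficients of $\tilde u,\tilde w$. Let $\tilde u,\tilde w$ be the solution given by the signed maximal minors, and put
$$
\varphi_i=\alpha_i\tilde u(c_i-z)+\beta_i\tilde w(c_i-z)\in F[z,Y_0,\dots,Y_r],\qquad1\le i\le n .
$$
These polynomials have degree $n^{O(1)}$ and at most $D+2$ variables. We compute them in $n^{O(D)}$ operations, evaluating determinants by a division-free algorithm.

Take $c\in\overline F$ with $w(c)\ne0$ and $\Sigma[\psi](c)\ne0$, and let
$$
\pi=(c,\psi^{[0]}(c),\dots,\psi^{[r]}(c)).
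$$
For any solution $(u^*,w^*)$ of the system specialized at $\pi$, the polynomial $u^*(T)w(c+T)-w^*(T)u(c+T)$ has degree at most $k$ and is divisible by $T^{k+1}$. So it is zero. As $u,w$ are coprime and have degrees exactly $k_1,k_2$, the solutions are precisely the constant multiples of $(u(c+T),w(c+T))$. Thus the specialized system has full rank, and its minors give a non-zero multiple. It follows that
$$
Z(u,w)=Z_\pi,\qquad\text{where}\quad Z_\pi=\{i:\varphi_i(\pi)=0\}.
$$

{\it Listing the sets $Z_\pi$.} For $j=0,\dots,n$ we construct a family $\mathcal Z_j$ that contains $Z_\pi\cap\{1,\dots,j\}$ for every $\pi\in\overline F^{\,r+2}$. Let $\mathcal Z_0=\{\emptyset\}$. Given $\mathcal Z_{j-1}$, arrange the sets $Z$ and $Z\cup\{j\}$, $Z\in\mathcal Z_{j-1}$, in order of non-decreasing size. To each of these sets $Z'$ attach the product of the $\varphi_i$ with $i\le j$, $i\notin Z'$. Keep $Z'$ if its product is not a linear combination of the earlier products.

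The set $Z_\pi\cap\{1,\dots,j\}$ is kept. Indeed, its product does not vanish at $\pi$, whereas every earlier set misses one of its elements, so every earlier product vanishes at $\pi$. The products that are kept are linearly independent polynomials of degree $n^{O(1)}$ in at most $D+2$ variables. Hence $|\mathcal Z_j|\le n^{O(D)}$, and the construction takes $n^{O(D)}$ operations. The union of the families $\mathcal Z_n$ over all $\nu$ is the required list. The Lemma and Theorem \ref{main} are proved.

\medskip
6. {\bf Proof of Theorem \ref{code}.} Let $\gamma_j=\prod_{i\ne j}(j-i)^{-1}\in\F_p$. The code is defined by the equations $\sum_j\gamma_jj^lf(j)=0$, $0\le l<m$. After multiplying the errors by the $\gamma_j$, we have to list the solutions of \eqref{sys} over $\F_p$ with $a_j=j$ and $\|x\|_0\le(1-\eps)m$, where $y$ is the syndrome. If $y=0$, the only such solution is $x=0$.

Let $y\ne0$. We replace $y$ by a multiple with small residues, as is done with the columns in \cite{KS}. The lattice $\Z y+p\Z^m$ has determinant $p^{m-1}$. The LLL algorithm finds in it a vector $y'\ne0$ of length at most $2^{m/4}p^{1-1/m}<p$. Then $y'\equiv\lambda y\pmod p$ with $\lambda\ne0$.

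Let $x$ be a solution over $\F_p$ with support $I$. For $0\le l<m-|I|$ let $\mathbf c_l\in\Z^m$ be the vector of coefficients of $z^l\Pi_I(z)$. Then $\langle\mathbf c_l,y'\rangle\equiv0\pmod p$, while
$$
|\langle\mathbf c_l,y'\rangle|\le(d+1)^m2^{m/4}p^{1-1/m}<(2d)^mp^{1-1/m}\le p .
$$
Hence $\langle\mathbf c_l,y'\rangle=0$. These $m-|I|$ independent equations define the rational span of the columns indexed by $I$. So the system with right-hand side $y'$ has a rational solution $x'$ supported in $I$. The Vandermonde determinant of the nodes in $I$ is not divisible by $p$. Therefore $x'$ is $p$-integral and $x'\equiv\lambda x\pmod p$.

It remains to apply Theorem \ref{main} to $y'$ with $H=d$, reduce the solutions modulo $p$ and divide them by $\lambda$. Theorem \ref{code} is proved.

\medskip
{\bf Remark 1.} Theorem \ref{code} needs some lower bound on $p$ beyond $p\ge d$. Let $m=4r$, $s=3r$, and let $d=p$ be a prime between $m^2$ and $2m^2$. By the pigeonhole principle, some $y\in\F_p^m$ has at least
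$$
\binom ps(p-1)^sp^{-m}\ge\frac{p^{2r}}{(6r)^{3r}}\ge r^r
$$
solutions with $\|x\|_0=s$.

\medskip
{\bf Remark 2.} Over $\Q$, a quasi-polynomial bound fails for $\eps$ of order $m^{-1/2}$. Let $s=g^2$, $m=s+g$, $d=s^3$ and $a_j=j$. For a set $I$ of size $s$ put $x_j=1/\Pi_I'(j)$ for $j\in I$ and $x_j=0$ otherwise. The moments of $x$ are the coefficients of the expansion of $1/\Pi_I$ at infinity. So the first $m$ of them depend only on the first $g$ power sums of $I$. These sums take at most $\prod_{i=1}^gsd^i=s^{(3s+5g)/2}$ values, and there are at least $s^{2s}$ sets $I$. Thus some $y$ has at least $s^{(s-5g)/2}$ solutions with $\|x\|_0=s$.

\medskip
{\bf Remark 3.} The method needs exact data and uses the arithmetic of the nodes. It does not cover arbitrary real nodes, roots of unity, or the reduced matrix of \cite{KS}. We do not know whether $\mathcal T(\eps,H)$ can be replaced by a polynomial in $H$ for fixed $\eps$.

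\end{document}
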